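# Binary Dropout Has the Mutual Information of Gaussian Dropout up to a Sharp Precision Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous inputs, the mutual information (MI) between the input and a representation of a network with binary dropout is infinite. Studies of information compression therefore replace binary dropout by Gaussian dropout. We prove that the two have asymptotically the same MI when the representation is binned, even if the bins are exponentially small. Let dropout act on $N$ units, followed by a linear layer of dimension $d\le N^{1-\varepsilon}$. Under explicit non-degeneracy conditions, the binned MI equals the unbinned MI of Gaussian dropout, up to a vanishing error per coordinate, until the total precision reaches the entropy of the dropout mask. Beyond this threshold it grows linearly in the precision. The equivalence can fail under neural collapse. In a model of collapse we determine the class-conditional MI up to a constant: tightening the clusters first lowers it, and then raises it back to its initial level.

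## 1 Introduction

A representation learned by a deep neural network (DNN) can be compressed in two senses. It can retain little information about the input [17], or it can form tight class-wise clusters [14]. Adilova, Petzka, Fischer and Geiger [2] asked whether one property implies the other. They measured a negative, nonlinear relation between the two, whose sign can change with the training setup.

Such a comparison needs a finite MI, and this has excluded the networks most used in practice. Deterministic DNNs have infinite MI [3]. So do DNNs with the usual binary dropout, from which [1] concluded that their information planes have no information-theoretic interpretation. The dropout experiments of [1,2] accordingly use continuous noise. Binning the representation also makes MI finite, but the result generally depends on the bin size [7,16]. It thus remained open whether a binary dropout network has any meaningful MI, and whether measurements with Gaussian dropout say anything about it.

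We answer both questions for a dropout layer followed by a narrower linear layer, an arrangement also used in [2]. The mask has only finitely many values, but there are exponentially many of them. We show that their images fill the representation space like a Gaussian density, down to the finest scale that their entropy permits. We prove the following.

1. Over an exponentially large range of bin sizes, the MI under binary dropout equals the MI of the same network under Gaussian dropout, up to a vanishing error per coordinate (Theorem 1(a)).
2. This range ends at the entropy of the mask. Beyond it we determine the MI to leading order (Theorem 1(b)).
3. The equivalence extends to arbitrary input distributions after a small random change of the gains of the units (Corollary 1).
4. Neural collapse can destroy the equivalence. The relation between MI and clustering then changes sign while accuracy stays essentially perfect (Theorem 2).

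## 2 Related Work

**Mutual Information in DNNs.** Finite MI has been obtained through additive noise [8], continuous dropout [1,2], and quantized or binary activations [12,13]. In the last case the value is tied to the quantizer. Gaussian dropout was proposed as an alternative to binary dropout in [18,20], and Wang and Manning [20] justified it by the central limit theorem. Convergence in distribution does not control MI, however: without binning, one of the two MIs is infinite at every width.

**Bernoulli Sums at Fine Scales.** Bobkov and Marsiglietti [4] prove entropic central limit theorems for i.i.d. sums in fixed dimension, smoothed at the scale of one summand. A threshold of one bit per summand appears in number partitioning with i.i.d. coefficients [5]. The closest results to our main estimate are the "inversion of randomness" theorems of Tikhomirov [19] and of Jain, Sah and Sawhney [9, Theorem 2.1]. In dimension one, they bound the density of a weighted Bernoulli sum at exponentially small scales, up to a constant factor, for all but superexponentially few coefficient vectors. The version in [9] reaches the scale given by the Shannon entropy.

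From these works we take the idea of randomizing the coefficients, and the restriction to typical masks, which [9] credits to [11]. An equality of MIs requires the exact Gaussian constant, which we obtain in dimensions up to $N^{1-\varepsilon}$. Lemma 4 adapts the martingale embedding argument of Eldan, Mikulincer and Zhai [6]. Lemma 5 is an elementary variant of the Wasserstein continuity of entropy [15].

## 3 Methodology

Let $X$ be the input, $Y$ the label, and $F=f(X)\in[-1,1]^N$ the features entering a dropout layer. The next layer is linear, with columns $w_1,\dots,w_N\in\mathbb R^d$ of norm at most one. Fix a keep probability $p\in(0,1)$ and put $q=1-p$. We compare

$$Z=\sum_{i=1}^N B_iF_iw_i \qquad\text{and}\qquad Z^{\mathcal N}=\sum_{i=1}^N D_iF_iw_i,$$

where $B_i\sim\mathrm{Bernoulli}(p)$ and $D_i\sim\mathcal N(p,pq)$ are independent of each other and of the data. Dividing by $p$ gives the usual Gaussian dropout $\mathcal N(1,q/p)$.

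For $0<\delta\le1$, let $[z]_\delta=\delta\lfloor z/\delta\rfloor$, taken coordinatewise. We call

$$\ell=d\log(1/\delta)$$

the *precision*. Logarithms are natural, $H$ is Shannon entropy, and $h$ is differential entropy. The set of active units is $S=\{i:F_i\ne0\}$. The mask on these units has entropy $|S|H_p$, where $H_p=-p\log p-q\log q$.

### 3.1 Guaranteeing a Well-Defined MI for Binary Dropout Models

Fix $\varepsilon\in(0,1)$, assume $d\le N^{1-\varepsilon}$, and put

$$\kappa=\varepsilon/10,\qquad s_0=\sqrt{d/N^{1-\varepsilon}}.$$

We use three conditions.

- **(W1)** Every matrix $W_I$ formed by $d$ of the columns satisfies $\|W_I\|_{\rm op}\le N^\kappa$ and $|\det W_I|\ge\exp(-dN^\kappa)$.
- **(W2)** For every unit vector $u$, at most $N/\log N$ columns satisfy $|\langle u,w_i\rangle|<N^{-\kappa}/\sqrt d$.
- **(F)** Almost surely $|S|\ge\varepsilon N$. Given $S$, the vector $(F_i)_{i\in S}$ has a density bounded by $s_0^{-|S|}$.

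The first two say that the columns are in general position. By standard estimates, independent uniformly random unit columns satisfy them with probability tending to one. Condition (F) allows exact ReLU zeros and dependent features. It asks for a spread of about $s_0$ per active unit.

**Theorem 1 (Binary and Gaussian Dropout Have the Same MI up to the Mask Entropy).** *For $p,\varepsilon,\eta\in(0,1)$ there are $C$ and $N_0$ such that the following holds whenever $N\ge N_0$, $d\le N^{1-\varepsilon}$, and (W1), (W2), (F) are satisfied.*

*(a) Let $T$ be $X$, $Y$, or any variable such that $(T,F)$ is independent of the dropout noise. If $0\le\ell\le(1-\eta)|S|H_p$ almost surely, then*

$$\big|I(T;[Z]_\delta)-I(T;Z^{\mathcal N})\big|\le C\,d\,N^{-\kappa}.$$

*(b) For every $\ell\ge0$,*

$$\big|I(X;[Z]_\delta)-\mathbb E\,(\ell-|S|H_p)_+\big|\le\eta\,(N+\ell).$$

*Proof sketch.* Fix a feature vector, and let $\Gamma$ be the resulting covariance of $Z$. Outside a set of feature vectors of very small volume, we show that the entropy of $[Z]_\delta$ is $\ell+\frac12\log\det(2\pi e\Gamma)+O(dN^{-\kappa})$. Adding the units block by block reduces the collision probability at the rate $H_p$ per unit, which gives a crude $L^2$ bound. Fourier decay improves this bound to the Gaussian value, simultaneously for all small exponential tilts. Averaging over a random tilt turns these $L^2$ bounds into the sharp Shannon entropy. A coupling then transfers the result to mixtures over inputs. Appendix A contains the full proof.

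*Remark.* Part (a) covers both axes of the information plane. It also covers $I(X;Z|Y)=I(X;Z)-I(Y;Z)$, with twice the error, and its proof allows $F$ to depend on noise in earlier layers. The total error tends to zero when $d=o(N^\kappa)$.

The threshold is sharp. Suppose that $|S|=n$ is constant. Part (a) with $\delta=1$ gives $I(X;Z^{\mathcal N})=O(d\log N)=o(N)$. Once $\ell$ exceeds $nH_p$ by a fixed factor, part (b) makes the binned MI at least of order $N$.

### 3.2 Allowing Arbitrary Input Distributions

Condition (F) fails if the inputs form a finite dataset or lie on a low-dimensional manifold. The required spread can then come from the parameters.

**Corollary 1.** *Keep the assumptions of Theorem 1 other than (F), and let $X$ have any distribution. Suppose that $f(X)\in[-1,1]^N$ always has at least $\varepsilon N$ nonzero entries, whose absolute values have geometric mean at least $r$. Draw gains $\gamma_i$ independently and uniformly from $[1-u,1]$, where $s_0/r\le u\le1$, and then hold them fixed. With probability at least $1-e^{-N/12}$, the network with features $F_i=\gamma_if_i(X)$ satisfies Theorem 1(a), simultaneously for all $T$ and all admissible $\delta$.*

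For fixed $d$ and $r$, a relative change of order $N^{-(1-\varepsilon)/2}$ suffices.

## 4 Compression under Neural Collapse

### 4.1 A Model of Collapse

Neural collapse removes the spread that (F) requires. To see the effect, let each of at least two classes own a group of $N$ units. On inputs of class $y$, the units of group $y$ take the values

$$F_i=\frac{2+s(U_0+U_i)}4,\qquad i=1,\dots,N,$$

and all other units vanish. Here $0<s\le1$, the variables $U_0,\dots,U_N$ are independent and uniform on $[-1,1]$, and $X=(Y,U_0,\dots,U_N)$. Coordinate $y$ of the representation sums group $y$ after dropout.

We measure clustering by the statistic of [2], the average over pairs of classes of

$$\frac{\mathrm{Var}_y+\mathrm{Var}_{y'}}{2\|\mu_y-\mu_{y'}\|^2},$$

where $\mu_y$ and $\mathrm{Var}_y$ are the mean and total variance of class $y$. For the features it equals $\mathrm{NC}=s^2/12$. For $Z$ and $Z^{\mathcal N}$ it is one and the same increasing affine function of $\mathrm{NC}$.

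**Theorem 2 (Collapse Reverses the Relation between MI and Clustering).** *Fix $p$. As $N\to\infty$, uniformly over $e^{-\sqrt N}\le\delta\le s\le1$,*

$$I(X;[Z]_\delta\,|\,Y)=\tfrac12\min\big\{|\log(N\cdot\mathrm{NC})|,\ \log N\big\}+O(1),$$

*whereas*

$$I(X;Z^{\mathcal N}\,|\,Y)=\tfrac12\log(1+N\cdot\mathrm{NC})+O(1).$$

*Proof sketch.* Given the input, the law of $Z$ has about $\sqrt N$ peaks, one for each likely number of retained units. Their spacing is of order one and their width is of order $s\sqrt N$. For $s\gg N^{-1/2}$ they merge. For smaller $s$ they separate, and their positions reveal the input ever more precisely. The proof is in Appendix B.

### 4.2 Observations

Above $\mathrm{NC}\approx1/N$, tighter clusters mean less information. Between $1/N$ and $1/N^2$ they mean more. A nearly collapsed representation thus retains as much information as the one with $s=1$, up to a constant. Predicting the largest coordinate has exponentially small error for every $s$. A reversal of sign can therefore occur while generalization, the confounder proposed in [2], remains essentially constant.

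Theorem 2 also shows that the exponent in (F) is optimal for $d=1$. Given $Y$, the model has $d=1$, $w_i=1$, and feature density at most $(2/s)^N$. Replacing $N^{1-\varepsilon}$ by $N^{1+\varepsilon}$ in $s_0$ would admit $s=2N^{-(1+\varepsilon)/2}$. There the two MIs differ by $\frac\varepsilon2\log N+O(1)$.

## 5 Discussion and Conclusion

Under the conditions of Theorem 1, the infinite MI of binary dropout becomes visible only at precisions beyond the entropy of the mask. Below that level the network has an MI that is asymptotically independent of the bin size, and Gaussian dropout with the same weights computes it. For orientation, with $N=4096$ active units, $p=1/2$ and $d=128$, the threshold formula gives $\delta=2^{-32}$. Under strong collapse, on the other hand, the two kinds of dropout can give opposite answers to whether a representation is compressed.

Our results are asymptotic, and $\kappa$ is not optimized. They concern the true MI, not its estimation from samples, and they do not cover $d$ proportional to $N$. Theorem 2 is specific to binary noise, so it does not explain the measurements in [2], which use Gaussian noise.

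## References

1. Adilova, L., Geiger, B.C., Fischer, A.: Information plane analysis for dropout neural networks. ICLR (2023)
2. Adilova, L., Petzka, H., Fischer, A., Geiger, B.C.: Geometric and information compression of representations in deep learning. arXiv:2606.21593 (2026)
3. Amjad, R.A., Geiger, B.C.: Learning representations for neural network-based classification using the information bottleneck principle. IEEE TPAMI 42 (2020)
4. Bobkov, S.G., Marsiglietti, A.: Entropic CLT for smoothed convolutions and associated entropy bounds. arXiv:1903.03666 (2019)
5. Borgs, C., Chayes, J., Pittel, B.: Phase transition and finite-size scaling for the integer partitioning problem. Random Struct. Algorithms 19 (2001)
6. Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. 48 (2020)
7. Geiger, B.C.: On information plane analyses of neural network classifiers – a review. IEEE TNNLS 33 (2022)
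8. Goldfeld, Z., et al.: Estimating information flow in deep neural networks. ICML (2019)
9. Jain, V., Sah, A., Sawhney, M.: Singularity of discrete random matrices. Geom. Funct. Anal. 31 (2021)
10. Karatzas, I., Shreve, S.E.: Brownian Motion and Stochastic Calculus, 2nd edn. Springer (1991)
11. Litvak, A.E., Tikhomirov, K.: Singularity of sparse Bernoulli matrices. Duke Math. J. 171 (2022)
12. Lorenzen, S.S., Igel, C., Nielsen, M.: Information bottleneck: exact analysis of (quantized) neural networks. ICLR (2022)
13. Nothnagel, M., Geiger, B.C.: Information plane analysis of binary neural networks. arXiv:2605.03636 (2026)
14. Papyan, V., Han, X.Y., Donoho, D.L.: Prevalence of neural collapse during the terminal phase of deep learning training. PNAS 117 (2020)
15. Polyanskiy, Y., Wu, Y.: Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory 62 (2016)
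16. Saxe, A.M., et al.: On the information bottleneck theory of deep learning. ICLR (2018)
17. Shwartz-Ziv, R., Tishby, N.: Opening the black box of deep neural networks via information. arXiv:1703.00810 (2017)
18. Srivastava, N., et al.: Dropout: a simple way to prevent neural networks from overfitting. JMLR 15 (2014)
19. Tikhomirov, K.: Singularity of random Bernoulli matrices. Ann. of Math. 191 (2020)
20. Wang, S., Manning, C.: Fast dropout training. ICML (2013)

## A Proof of Theorem 1

Throughout, $N$ is large. The constants $c,C>0$ depend only on $p,\varepsilon,\eta$ and may change from line to line. We write $\zeta=N^{-\kappa}$. The vectors $G,G'$ are standard Gaussian in $\mathbb R^d$ and independent of everything else.

Fix a set $S$ of size $n\ge\varepsilon N$. For $t\in[-1,1]^S$, put

$$a_i=t_iw_i,\qquad Z_t=\sum_{i\in S}B_ia_i,\qquad Z_t^{\mathcal N}=\sum_{i\in S}D_ia_i,\qquad \Gamma=\Gamma_t=pq\sum_{i\in S}a_ia_i^\top.$$

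The theorem rests on an entropic local limit theorem.

**Proposition 1.** *Assume (W1) and (W2). There is a Borel set $\mathcal E_S\subset[-1,1]^S$ of volume at most $e^{-N}s_0^n$ such that every $t\notin\mathcal E_S$ satisfies $\Gamma_t\succeq N^{4\kappa}\mathrm{Id}$ and*

$$\Big|H([Z_t]_\delta)-\ell-\tfrac12\log\det(2\pi e\Gamma_t)\Big|\le C\zeta d\qquad\text{for all }0\le\ell\le(1-\eta)nH_p.$$

### A.1 The Exceptional Set

Set

$$\rho=N^{-2}e^{-(1-\eta)nH_p/d},\quad r_0=\sqrt d\,N^{-2\kappa},\quad A=dN^{3\kappa},\quad m=\lceil dN^\kappa\rceil,\quad\beta=\eta/8,$$

and define

$$R(\xi)=\sum_{i\in S}\sin^2\big(\langle\xi,a_i\rangle/2\big).$$

Note that $\rho^{-d}\le e^N$, $d\log N=o(m)$ and $m\log N=o(N)$.

**Lemma 1.** *Outside a set of $t$ of volume at most $\frac12e^{-N}s_0^n$, we have $R(\xi)\ge A$ whenever $r_0\le|\xi|\le N/\rho$, and $\Gamma\succeq N^{4\kappa}\mathrm{Id}$.*

*Proof.* Let $t$ be uniform on the cube and fix $\xi$ with $|\xi|\ge r_0$. By (W2), all but $N/\log N$ indices have $\omega_i:=|\langle\xi,w_i\rangle|\ge N^{-3\kappa}$. For such an index, periodicity and the bound $|\sin v|\ge2|v|/\pi$ on $[-\pi/2,\pi/2]$ give

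$$\mathbb E\,e^{-L\sin^2(\omega_it_i/2)}\le\Big(\frac1\pi+\frac1{\omega_i}\Big)\int_{\mathbb R} e^{-4Lv^2/\pi^2}\,dv\le\frac{4N^{3\kappa}}{\sqrt L}.$$

Take $L=N/A$. The right side becomes $y=4N^{-\kappa/2}s_0$, which lies in $[N^{-1/2},1]$. Markov's inequality gives

$$\mathbb P\big(R(\xi)\le2A\big)\le e^{2N}y^{\,n-N/\log N}\le e^{3N}y^n.$$

The function $R$ is $N/2$-Lipschitz, and the shell $r_0\le|\xi|\le N/\rho$ contains a $1/N$-net of size at most $(3N^2/\rho)^d\le e^{CN}$. Hence $R\ge A$ on the shell, outside a set of volume at most $e^{CN}N^{-\kappa n/2}s_0^n$. This is small enough because $n\ge\varepsilon N$.

Finally, for $|\xi|=r_0$ we get $\xi^\top\Gamma\xi\ge4pqR(\xi)\ge4pqN^{7\kappa}|\xi|^2$. ∎

Partition $S$ into blocks of sizes $m_j\in[m,2m]$. Distribute the blocks evenly into $\lceil4/\beta\rceil$ groups, so that each group has at most $\beta n$ units.

Call a mask on block $j$ *typical* if its number of ones is within $\beta'm_j$ of $pm_j$. Choose $\beta'=\beta'(p,\eta)>0$ so that every typical mask has probability at most $e^{-(1-\beta/2)H_pm_j}$.

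Let $\mathcal T=\{\theta:\max_i|\langle\theta,w_i\rangle|\le\zeta\}$. For $\theta\in\mathcal T$, reweight the law of the mask by $e^{\langle\theta,Z_t\rangle}$ and normalize. The $B_i$ remain independent, with means $p_i$ satisfying $|p_i-p|\le\zeta$. By Hoeffding's inequality, each block is atypical with probability at most $e^{-cm}$.

Now condition every block on being typical. Let $\pi_j^\theta$ be the resulting law of the mask on block $j$, and $\nu_j^\theta$ the law of the sum of $B_ia_i$ over that block. At most $(2m)^d$ masks lie at Hamming distance less than $d$ from a given one. Two independent samples from $\pi_j^\theta$ are therefore at distance less than $d$ with probability at most

$$(2m)^d\cdot2e^{2\zeta m_j}e^{-(1-\beta/2)H_pm_j}\le e^{-(1-\beta)H_pm_j}.\tag{1}$$

Let $\varphi_\rho$ be the density of $\rho G$.

**Lemma 2.** *Outside a set of $t$ of volume at most $\exp(-cN^{1+\kappa})$, the following holds for every $\theta\in\mathcal T$ and every group. The convolution of $\varphi_\rho$ with the $\nu_j^\theta$ of all blocks outside that group has squared $L^2$ norm at most $\exp(3dN^{2\kappa})$.*

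*Proof.* First fix $\theta$ and the group, and let $t$ be uniform. Starting from $\varphi_\rho$, convolve with one block at a time. Let $g$ be the density just before block $j$. It depends only on the coordinates of $t$ in earlier blocks. Its autocorrelation $k(z)=\int g(x)g(x+z)\,dx$ is a probability density bounded by $\|g\|_2^2$. By (1),

$$\|g*\nu_j^\theta\|_2^2=\sum_{b,b'}\pi_j^\theta(b)\pi_j^\theta(b')\,k\Big(\sum_i(b_i-b_i')a_i\Big)\le e^{-(1-\beta)H_pm_j}\|g\|_2^2+\Phi_j,$$

where $\Phi_j$ is the unweighted sum of the values of $k$ over all pairs $b,b'$ at distance at least $d$.

For such a pair, choose $d$ indices where $b$ and $b'$ differ, and condition on all other coordinates of $t$. By (W1), the argument of $k$ has a density bounded by $e^m$. There are at most $16^m$ pairs, so the expectation of $\Phi_j$ given the earlier blocks is at most $(16e)^m$.

Call block $j$ *bad* if $\Phi_j>\lambda:=\exp(2dN^{2\kappa})$. Given the earlier blocks, this has probability at most $\exp(-dN^{2\kappa})$. The probability of at least $\beta n/(2m)$ bad blocks is thus at most

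$$2^N\exp\big(-dN^{2\kappa}\beta n/(2m)\big)\le\exp(-cN^{1+\kappa}).$$

Otherwise, the processed blocks that are not bad contain at least $(1-2\beta)n$ units. Convolution never increases the $L^2$ norm, so the final squared norm is at most

$$\rho^{-d}e^{-(1-3\beta)nH_p}+N\lambda\le1+N\lambda.$$

To treat all $\theta$, take a $1/N$-net of $\mathcal T$ in the norm $\max_i|\langle\theta,w_i\rangle|$, of size at most $(3N)^d$. Moving $\theta$ to the nearest net point changes the probability of each joint mask by a factor of at most $e^2$, and the squared norm by a factor of at most $e^4$. A union bound over the net and the groups completes the proof. ∎

Let $\mathcal E_S$ be the union of the two exceptional sets. Since $s_0\ge N^{-1/2}$, its volume is at most $e^{-N}s_0^n$.

### A.2 The Gaussian Constant

Fix $t\notin\mathcal E_S$. Let $g^\theta$ be the convolution of $\varphi_\rho$ with all the $\nu_j^\theta$.

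**Lemma 3.** *For every $\theta\in\mathcal T$, we have $\|g^\theta\|_2^2\le e^{C\zeta d}\det(4\pi\Gamma)^{-1/2}$.*

*Proof.* By Plancherel's theorem,

$$(2\pi)^d\|g^\theta\|_2^2=\int e^{-\rho^2|\xi|^2}\prod_j|\hat\nu_j^\theta(\xi)|^2\,d\xi.$$

Let $R_j$ be the part of $R$ that belongs to block $j$. Put $v=\min_ip_i(1-p_i)$, so that $v\ge(1-C\zeta)pq$. We have $|1-p_i+p_ie^{\mathrm ix}|^2=1-4p_i(1-p_i)\sin^2(x/2)$, and conditioning on typicality changes a characteristic function by at most $2e^{-cm}$. Therefore

$$|\hat\nu_j^\theta(\xi)|\le e^{-2vR_j(\xi)}+2e^{-cm}.\tag{2}$$

*Low frequencies, $|\xi|\le r_0$.* Let $I\subset S$ consist of the $d$ indices with the largest $|\langle\xi,w_i\rangle|$. By (W1), $\sum_{i\in I}\langle\xi,w_i\rangle^2\le N^{2\kappa}|\xi|^2$. Every other index thus has $|\langle\xi,a_i\rangle|\le\zeta$. It follows that $R_j\le d+m\zeta^2=o(m)$, so the right side of (2) is at most $(1+e^{-cm})e^{-2vR_j}$. It also follows that

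$$4pqR(\xi)\ge(1-\zeta^2)\big(\xi^\top\Gamma\xi-N^{2\kappa}|\xi|^2\big)\ge(1-\zeta^2)^2\,\xi^\top\Gamma\xi.$$

The integrand is at most $\exp(\zeta-(1-C\zeta)\xi^\top\Gamma\xi)$. This region contributes at most $e^{C\zeta d}\pi^{d/2}(\det\Gamma)^{-1/2}$.

*Middle frequencies, $r_0\le|\xi|\le N/\rho$.* Since $R_j\le2m$, inequality (2) gives $|\hat\nu_j^\theta|\le(1+e^{-cm})e^{-cR_j}$. By Lemma 1, for each $\xi$ some group contributes at least $A/\lceil4/\beta\rceil$ to $R(\xi)$. The product of $|\hat\nu_j^\theta(\xi)|^2$ over this group is at most $2e^{-cA}$. Split the region according to the group, and integrate the remaining factors by Lemma 2 and Plancherel's theorem. The contribution is at most

$$Ce^{-cA}(2\pi)^d\exp(3dN^{2\kappa})\le\exp(-cdN^{3\kappa}).$$

*High frequencies, $|\xi|\ge N/\rho$.* The Gaussian factor bounds the contribution by $e^{-N^2/2}(2\pi/\rho^2)^{d/2}$.

Since $\Gamma\preceq N\,\mathrm{Id}$, the last two contributions total at most $\zeta\pi^{d/2}(\det\Gamma)^{-1/2}$. ∎

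*Proof of Proposition 1.* Let $\Omega$ be the event that all blocks are typical. Then $\mathbb P(\Omega^c)\le Ne^{-cm}$. Let $V$ be $Z_t-\mathbb EZ_t+\rho G$ conditioned on $\Omega$, and let $g$ be its density. Since $|Z_t-\mathbb EZ_t|\le N$, the number $M=\mathbb E\,V^\top\Gamma^{-1}V$ satisfies $|M-d|\le\zeta$.

Define

$$\Theta=\tfrac12\Gamma^{-1}V+\tfrac12\Gamma^{-1/2}G',\qquad Q(\theta)=\int g(z)^2e^{2\langle\theta,z\rangle}\,dz.$$

Direct computation and the capacity bound for the Gaussian channel give

$$2\,\mathbb E\langle\Theta,V\rangle=M,\qquad\mathbb E\,\Theta^\top\Gamma\Theta=\frac{M+d}4,\qquad I(V;\Theta)\le\frac d2\log\Big(1+\frac Md\Big).\tag{3}$$

Bound $h(V|\Theta)$ by the cross-entropy with the probability density $g(z)^2e^{2\langle\Theta,z\rangle}/Q(\Theta)$. This gives

$$h(V)-I(V;\Theta)\le2h(V)-2\,\mathbb E\langle\Theta,V\rangle+\mathbb E\log Q(\Theta).\tag{4}$$

For $\theta\in\mathcal T$, the density proportional to $g(z)e^{\langle\theta,z\rangle}$ is a translate of $g^\theta$. Hence $Q(\theta)=(\mathbb Ee^{\langle\theta,V\rangle})^2\|g^\theta\|_2^2$. For $|x|\le\zeta$, Taylor's theorem gives $\log\mathbb Ee^{(B_i-p)x}\le(1+C\zeta)pqx^2/2$. Together with Lemma 3, this yields

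$$\log Q(\theta)\le(1+C\zeta)\,\theta^\top\Gamma\theta-\tfrac12\log\det(4\pi\Gamma)+C\zeta d\qquad(\theta\in\mathcal T).\tag{5}$$

For arbitrary $\theta$ we have $Q(\theta)\le\rho^{-d}\,\mathbb Ee^{2\langle\theta,V\rangle}$, so (5) fails by at most $CN(1+|\theta|^2)$. Before conditioning on $\Omega$, each $\langle\Theta,w_i\rangle$ is subgaussian with variance proxy at most $Cw_i^\top\Gamma^{-1}w_i\le CN^{-4\kappa}$. Hence

$$\mathbb P(\Theta\notin\mathcal T)\le4N\exp(-cN^{2\kappa}).$$

Also $\mathbb E|\Theta|^4\le CN^4$. By the Cauchy–Schwarz inequality, the expected failure of (5) at $\Theta$ is at most $\zeta$. Combining (3), (4) and (5),

$$h(V)\ge d-\frac d2\log2-\frac d2+\frac12\log\det(4\pi\Gamma)-C\zeta d=\frac12\log\det(2\pi e\Gamma)-C\zeta d.\tag{6}$$

We now pass to bins. The assumption on $\ell$ says that $\delta\ge N^2\rho$. Given $[Z_t]_\delta$, each coordinate of $V$ is a point of a known interval $\mathcal J$ of length $\delta$, plus Gaussian noise of variance $\rho^2$. Its cross-entropy with the density proportional to $\exp(-\mathrm{dist}(z,\mathcal J)/\sqrt{\rho\delta})$ is at most $\log\delta+3\sqrt{\rho/\delta}$. Therefore

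$$h(V)\le H([Z_t]_\delta\mid\Omega)-\ell+3d/N,$$

where the entropy is taken conditionally on the event $\Omega$. By concavity, $H([Z_t]_\delta)\ge H([Z_t]_\delta\mid\Omega)-N\,\mathbb P(\Omega^c)$. With (6), this proves the lower bound.

For the upper bound, let $\tilde Z_t$ be a uniformly random point of the bin of $Z_t$. Then $h(\tilde Z_t)=H([Z_t]_\delta)-\ell$ and $|\tilde Z_t-Z_t|^2\le d$. For $0\le\tau\le N^{3\kappa/2}$, the cross-entropy with $\mathcal N(\mathbb EZ_t,\Gamma)$ gives

$$h(\tilde Z_t+\tau G)\le\tfrac12\log\det(2\pi\Gamma)+\tfrac d2\big[(1+N^{-2\kappa})^2+\tau^2N^{-4\kappa}\big]\le\tfrac12\log\det(2\pi e\Gamma)+C\zeta d.\tag{7}$$

Taking $\tau=0$ finishes the proof. ∎

Inequality (7) also holds with $Z_t^{\mathcal N}$ in place of $\tilde Z_t$, by the same argument.

### A.3 From Single Inputs to Mutual Information

Write $\mathcal W_2$ for the quadratic Wasserstein distance.

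**Lemma 4.** *If $\Gamma_t$ is invertible, then $\mathcal W_2^2(Z_t,Z_t^{\mathcal N})\le Cd\log N$.*

*Proof.* We follow [6]. Realize the $B_i-p$ as independent Brownian motions stopped at their exit times $\sigma_i$ from $(-p,q)$. The function $v(u)=\mathbb P(\sigma_i>u)$ satisfies $\int_0^\infty v=pq$ and $0<v(u)\le Ce^{-u}$. Put

$$P_u=\sum_i\mathbf 1_{\{u<\sigma_i\}}a_ia_i^\top,\qquad\bar P_u=\mathbb EP_u=v(u)\sum_ia_ia_i^\top.$$

A continuous martingale with quadratic variation $\int P_u\,du$ can be written as $\int P_u^{1/2}d\mathsf B_u$, for a Brownian motion $\mathsf B$ on an enlarged space [10, Theorem 3.4.2]. This represents $Z_t-\mathbb EZ_t$. The integral $\int_0^\infty\bar P_u^{1/2}d\mathsf B_u$ has law $\mathcal N(0,\Gamma)$. By Itô's isometry,

$$\mathcal W_2^2(Z_t,Z_t^{\mathcal N})\le\int_0^\infty\mathbb E\|\Lambda_u\|_{\rm F}^2\,du,\qquad\Lambda_u=P_u^{1/2}-\bar P_u^{1/2}.$$

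We have $(P-\bar P)\bar P^{-1/2}=P^{1/2}\Lambda\bar P^{-1/2}+\Lambda$, and the two summands have a nonnegative Frobenius inner product. Hence

$$\mathbb E\|\Lambda_u\|_{\rm F}^2\le\mathbb E\,\mathrm{tr}\big((P_u-\bar P_u)^2\bar P_u^{-1}\big)=v(1-v)\sum_i|a_i|^2\,a_i^\top\bar P_u^{-1}a_i\le d.$$

Also $\mathbb E\|\Lambda_u\|_{\rm F}^2\le2\,\mathrm{tr}\bar P_u\le2Nv(u)$. Use the first bound for $u\le\log N$ and the second for $u>\log N$. ∎

**Lemma 5.** *Let $U,V$ be square-integrable random vectors in $\mathbb R^d$ with $\mathcal W_2^2(U,V)\le d\Delta^2$. For $\tau\ge\Delta>0$,*

$$h(U)\le h(V+\tau G)+2d\Delta/\tau.$$

*Proof.* Couple $U$ and $V$ optimally, and put $V'=U-V+\sqrt{\Delta\tau}\,G'$. Adding independent noise increases entropy, so

$$h(U)\le h(V+V'+\tau G)\le h(V+\tau G)+I(V';V+V'+\tau G).$$

The last term is at most $I(V';V)+I(V';V'+\tau G\mid V)$. By data processing, $I(V';V)\le I(V';U-V)$. The Gaussian channel bound now limits the two terms by $d\Delta^2/(2\Delta\tau)$ and $d(\Delta^2+\Delta\tau)/(2\tau^2)$. ∎

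*Proof of Theorem 1(a) and Corollary 1.* Let $\mathcal E$ consist of the feature vectors whose restriction to their support $S$ lies in $\mathcal E_S$.

*Step 1: features outside $\mathcal E$.* Suppose that $F\notin\mathcal E$ almost surely. Let $\tilde Z$ be uniform in the bin of $Z$, and take $\tau=N^{3\kappa/2}$. For $V\in\{\tilde Z,Z^{\mathcal N}\}$, independence of $G$ and $F$ gives

$$h(V+\tau G)-h(V)=I(G;V+\tau G)\le I(G;V+\tau G\mid F)=h(V+\tau G\mid F)-h(V\mid F).$$

By (7) and Proposition 1, the right side is at most $C\zeta d$. Lemma 4 and the convexity of $\mathcal W_2^2$ under mixtures give $\mathcal W_2^2(\tilde Z,Z^{\mathcal N})\le Cd\log N$. Applying Lemma 5 in both directions,

$$\big|H([Z]_\delta)-\ell-h(Z^{\mathcal N})\big|\le C\zeta d.$$

This holds for every law of $F$ that avoids $\mathcal E$, and so also for the conditional laws given $T$. Subtracting the conditional entropies from the unconditional ones proves (a) in this case.

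*Step 2: features rarely in $\mathcal E$.* Define

$$\psi(t)=\mathbf 1_{\mathcal E}(t)\Big(N+\sum_{i:t_i\ne0}\log\frac1{|t_i|}\Big).$$

We claim that (a) holds whenever $\mathbb E\psi(F)\le e^{-N/4}$. Let $\chi=\mathbf 1_{\mathcal E}(F)$. Conditioning on $\chi$ changes either MI by at most $H(\chi)$, which is exponentially small. Step 1 applies given $\chi=0$.

It remains to bound the contribution of $\chi=1$. The variable $[Z]_\delta$ takes at most $(4N/\delta)^d\le e^N$ values. For the Gaussian model, $\mathbb E[|Z^{\mathcal N}|^2\mid F]\le2N^2$. Moreover, (W1) gives, for any $d$ active indices $I$,

$$\det\Gamma_t\ge(pq)^de^{-2dN^\kappa}\prod_{i\in I}t_i^2.$$

These bounds control $h(Z^{\mathcal N}\mid\chi=1)$ from above and $h(Z^{\mathcal N}\mid F,\chi=1)$ from below. For both $V=[Z]_\delta$ and $V=Z^{\mathcal N}$ we obtain

$$\mathbb P(\chi=1)\,I(T;V\mid\chi=1)\le\mathbb P(\chi=1)\,I(F;V\mid\chi=1)\le C\,\mathbb E\psi(F).$$

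This proves the claim.

*Step 3: condition (F).* Under (F), Proposition 1 gives $\mathbb P(F\in\mathcal E)\le e^{-N}$. For $i\in S$,

$$\mathbb P\big(\log(1/|F_i|)>x\mid S\big)\le(2/s_0)^Ne^{-x}.$$

The bracket in $\psi$ therefore has a second moment polynomial in $N$. By Cauchy–Schwarz, $\mathbb E\psi(F)\le e^{-N/3}$, which proves Theorem 1(a).

In Corollary 1, the active features have density at most $(ur)^{-|S|}\le s_0^{-|S|}$ given $X$. Hence (F) holds when the randomness of $\gamma$ is included. By Markov's inequality, $\mathbb E[\psi(F)\mid\gamma]\le e^{-N/4}$ with probability at least $1-e^{-N/12}$. Step 2 applies to each such $\gamma$. ∎

### A.4 Above the Threshold

*Proof of Theorem 1(b).* Counting bins and using the entropy of the mask,

$$H([Z]_\delta)\le\ell+o(N),\qquad H([Z_t]_\delta)\le\min\{\ell,nH_p\}+o(N).$$

For $t\notin\mathcal E_S$, apply Proposition 1 at the precision $\min\{\ell,(1-\eta)nH_p\}$. A bin meets at most $2^d$ bins of a coarser grid, so

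$$H([Z_t]_\delta)\ge\min\{\ell,(1-\eta)nH_p\}-o(N).$$

Since $\mathbb P(F\in\mathcal E)\le e^{-N}$, the entropy $H([Z]_\delta\mid X)$ is within $\eta NH_p+o(N)$ of $\mathbb E\min\{\ell,|S|H_p\}$. As $H_p<1$, it remains to prove

$$H([Z]_\delta)\ge(1-o(1))\,\ell-o(N).\tag{8}$$

Conditioning reduces entropy, so we may fix $S$. Split it into $J\ge n/(2m)$ blocks as before. Let $Z^0=Z$, and obtain $Z^j$ from $Z$ by resampling the mask in block $j$ only. Every $Z^j$ has the law of $Z$. Let $J'$ count the blocks in which at least $d$ entries change. Then $\mathbb EJ'=(1-o(1))J$.

Condition on all the masks. Prescribing $[Z^0]_\delta,\dots,[Z^J]_\delta$ confines each $Z^j-Z^0$ to a cube of side $2\delta$. This difference depends only on the features in block $j$. If the block is counted by $J'$, then (W1) confines these features to a fraction at most $e^{m-\ell}$ of $[-1,1]^{m_j}$. By (F), each prescribed outcome has probability at most $(2/s_0)^Ne^{(m-\ell)J'}$. Subadditivity of entropy gives

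$$(J+1)\,H([Z]_\delta)\ge(\ell-m)\,\mathbb EJ'-N\log(2/s_0).$$

Since $J\to\infty$ and $m\log N=o(N)$, this proves (8). ∎

## B Proof of Theorem 2

Here constants depend only on $p$. Condition on $Y$, so that $Z$ is scalar. With $K=\sum_iB_i$,

$$4Z=K(2+sU_0)+s\sum_{i=1}^NB_iU_i.$$

We use three standard facts.

- A variable $V$ of variance $v$ satisfies $H([V]_\delta)+\log\delta\le\log(\sqrt v+\delta)+C$.
- Entropy is at least minus the logarithm of the collision probability.
- The binomial variable $K$ satisfies $H(K)\le\frac12\log N+C$ and $\max_k\mathbb P(K=k)\le C/\sqrt N$.

By Jensen's inequality, the first two also hold for conditional entropies, with the averaged variance and the averaged collision probability.

*The conditional entropy.* We show that

$$H([Z]_\delta\mid X)+\log\delta=\log\min\{\sqrt N,sN\}+O(1).\tag{9}$$

The upper bound follows from $\mathbb E\,\mathrm{Var}(Z\mid X)\le N$, from $\mathbb E\,\mathrm{Var}(Z\mid X,K)\le s^2N$, and from $H([Z]_\delta\mid X)\le H(K)+H([Z]_\delta\mid X,K)$.

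For the lower bound, let $Z'$ use the same input and an independent mask. The masks differ in $L\ge pqN$ places, except with probability $e^{-cN}$. Given $L$ and $U_0$, the variable $4(Z-Z')$ has the law of $(2+sU_0)\Sigma_1+s\Sigma_2$. Here $\Sigma_1$ is a sum of $L$ fair signs, and $\Sigma_2$ is an independent sum of $L$ uniform variables on $[-1,1]$.

The atoms of $\Sigma_1$ have mass at most $C/\sqrt L$. The density of $s\Sigma_2$ is unimodal and bounded by $C/(s\sqrt L)$. Its values on any arithmetic progression of step at least one therefore sum to at most $1+C/(s\sqrt L)$. Consequently,

$$\mathbb P(|Z-Z'|<\delta)\le C\delta\Big(\frac1{\sqrt N}+\frac1{sN}\Big)+e^{-cN}.$$

The last term is negligible because $\delta\ge e^{-\sqrt N}$. This proves (9).

*The unconditional entropy.* We have $\mathrm{Var}(Z)\le N+s^2N^2$ and $\mathrm{Var}(Z\mid K)\le s^2N^2$. Thus

$$H([Z]_\delta)+\log\delta\le\log\min\{\sqrt N+sN,\ sN^{3/2}\}+C.$$

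Given the mask and $U_1,\dots,U_N$, the variable $4Z$ is uniform on an interval of length $2sK$ inside $[2K-2sN,2K+2sN]$. Only $O(1+sN)$ values of $K$ can reach a given bin, and $K\ge pN/2$ except with probability $e^{-cN}$. Every bin therefore has probability at most

$$\frac{C\delta}{sN}\min\Big\{1,\frac{1+sN}{\sqrt N}\Big\}.$$

The resulting lower bound matches the upper bound. Up to $O(1)$, the quantity $H([Z]_\delta)+\log\delta$ equals

$$\begin{cases}\log(sN),& s\ge N^{-1/2},\\ \log\sqrt N,& N^{-1}\le s\le N^{-1/2},\\ \log(sN^{3/2}),& s\le N^{-1}.\end{cases}$$

Subtracting (9) gives $\min\{|\log(s\sqrt N)|,\frac12\log N\}+O(1)$. Since $\mathrm{NC}=s^2/12$, this is the first assertion.

*Gaussian dropout.* We have

$$h(Z^{\mathcal N}\mid X)=\tfrac12\,\mathbb E\log\Big(2\pi e\,pq\sum_iF_i^2\Big)=\tfrac12\log N+O(1).$$

The lower bound here uses concavity of the logarithm and $4F_i\ge2-|U_0+U_i|$. The variance bound gives $h(Z^{\mathcal N})\le\log(\sqrt N+sN)+C$. Conditioning on everything except $U_0$ gives

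$$h(Z^{\mathcal N})\ge\mathbb E\log\Big(\frac s2\Big|\sum_iD_i\Big|\Big)\ge\log(sN)-C.$$

Since MI is nonnegative, it follows that $I(X;Z^{\mathcal N}\mid Y)=\log(1+s\sqrt N)+O(1)$. This is the second assertion. ∎
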